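# Derandomization Can Make Simulated Annealing Exponentially Faster

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gerber and Bornn proposed to drive simulated annealing (SA) by a low discrepancy sequence whose digits after the $R$-th are redrawn at random. Their algorithm, QMC-SA, is known to be consistent, but its advantage over SA has only been observed numerically. We prove that this advantage can be exponential. On an arbitrarily small continuous perturbation of $-\|x\|^2$ in $\mathbb R^d$, QMC-SA based on the Sobol' sequence finds a nearly optimal point in polynomially many iterations, at constant temperature and step size. Monte Carlo SA with isotropic Gaussian proposals needs $e^{cd}$ iterations for every non-increasing cooling schedule and every sequence of step sizes, even if both are chosen adaptively with knowledge of the objective. The upper bound holds for a whole class of rugged objectives, and is governed by the mean size of the ripples rather than by their maximum. We also show that, for smooth objectives and small steps, derandomization multiplies the temperature by an explicit factor that decays geometrically in $R$.

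## 1 Introduction

Simulated annealing (SA) maximizes a function $\varphi$ by proposing random moves and submitting them to a Metropolis test. Gerber and Bornn (2017) replaced its independent uniform inputs by quasi-Monte Carlo (QMC) points. Their method, QMC-SA, generates proposals from a $(t,d)_R$-sequence, which keeps the first $R$ digits of a $(t,d)$-sequence and draws the others at random. In their experiments, and most visibly in high dimension, QMC-SA was more accurate than SA and much less sensitive to the cooling schedule.

The available theory does not distinguish the two algorithms. Gerber and Bornn (2017, 2018) prove that QMC-SA converges almost surely, as SA does (Bélisle, 1992). The usual argument for QMC in optimization is its optimal dispersion, but independent points miss that optimum by only a logarithmic factor. To our knowledge, no theorem shows that QMC-SA solves any problem faster than SA. A convincing comparison must also allow SA to be tuned separately, since derandomization might merely compensate for a poor choice of parameters.

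This paper gives such a comparison. Our main result, Theorem 4, exhibits objectives on $\mathbb R^d$ for which QMC-SA needs $d^{O(1)}$ iterations, whereas SA needs $e^{cd}$ iterations whatever its cooling schedule and step sizes. It combines two results on functions $\varphi=f+\eta$, where $f$ is smooth and $\eta$ is a fine ripple. Theorem 2 shows that QMC-SA maximizes $f$ in polynomial time up to an error of order $d\|\eta\|_1$, where $\|\eta\|_1$ is the mean of $|\eta|$. Theorem 3 shows that ripples for which this error is arbitrarily small can stop SA for an exponentially long time.

The mechanism is as follows. SA must be cold to overcome the entropy of a high dimensional space. Once cold, it leaves a narrow peak essentially only for a higher and narrower one, and so it freezes. With QMC input, the proposed increments nearly cancel when added. QMC-SA can therefore stay hot enough to leave every peak at once without diffusing away. Its net motion comes from the *rejected* proposals, since deleting a downhill term from a sum that cancels leaves an uphill displacement. Theorem 1 identifies the resulting effective temperature exactly in the smooth case.

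The closest polynomial time guarantee for SA is that of Belloni et al. (2015), who extend Kalai and Vempala (2006). They reach accuracy $O(\epsilon)$ by hit-and-run annealing when $f$ is concave and $\|\eta\|_\infty\le\epsilon/d$. Theorem 2 replaces this supremum by a mean, at the price of assuming that $f$ is smooth and that the ripple is homogeneous. Time lower bounds for SA on graphs go back to Sasaki and Hajek (1988), and Chen et al. (2023) cover adaptive temperatures. These works do not compare different inputs.

Several ideas used below have antecedents. Low discrepancy input is known to suppress diffusion in simulation (Morokoff and Caflisch, 1993; Hofmann and Mathé, 1997), which is why Markov chain QMC uses completely uniformly distributed sequences instead (Chen et al., 2011). Discrepancy bounds were used in stochastic approximation by Lapeyre et al. (1990). Our hard instance is modelled on the traps of Barrat and Mézard (1995), and a related stalling of elitist search under noise is studied by Arnold and Beyer (2002).

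Section 2 describes the algorithms and Section 3 derives the effective temperature. Section 4 contains the complexity bounds and the separation, whose scope is discussed in Section 5. The longer proofs are in the appendices.

## 2 Preliminaries

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean norm, $\varphi^*=\sup\varphi$, and $r_\pm=(\pm r)\vee0$. The standard normal distribution function $\Phi$ and its inverse act on vectors componentwise. The vector $\zeta$ is standard normal in $\mathbb R^d$, with density $\gamma$. A *run* is a finite set of consecutive indices.

### 2.2 Simulated annealing

Given $x^0\in\mathbb R^d$, step sizes $\sigma_n>0$, temperatures $T_n>0$ and inputs $(u^n,v^n)\in[0,1)^{d+1}$, iteration $n\ge1$ sets

$$
\xi^n=\Phi^{-1}(u^n),\qquad y^n=x^{n-1}+\sigma_n\xi^n,\qquad
x^n=\begin{cases}y^n&\text{if }v^n\le e^{\{\varphi(y^n)-\varphi(x^{n-1})\}/T_n},\\ x^{n-1}&\text{otherwise.}\end{cases}\tag{1}
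$$

Thus $y^n$ is rejected exactly when $\varphi(x^{n-1})-\varphi(y^n)>\tau_n:=T_n\log(1/v^n)$.

**Definition 1.** The recursion (1) is a *Monte Carlo SA algorithm* if, for some filtration $(\mathcal F_n)$:

- $(u^n,v^n)$ is $\mathcal F_n$-measurable, uniformly distributed and independent of $\mathcal F_{n-1}$;
- $\sigma_n$ and $T_n$ are $\mathcal F_{n-1}$-measurable, and $T_{n+1}\le T_n$.

The tuning may depend on $\varphi$, on the past and on auxiliary random variables. In particular, the definition covers all scale mixtures of isotropic Gaussian proposals, such as multivariate Cauchy and Student proposals.

### 2.3 Quasi-Monte Carlo simulated annealing

We work in base 2. A sequence in $[0,1)^s$ is a $(t,s)$-sequence if, for all $m\ge t$ and $j\ge0$, every dyadic box of volume $2^{t-m}$ contains exactly $2^t$ of the points with indices $j2^m,\dots,(j+1)2^m-1$.

Let $(u_\infty^n,v^n)_{n\ge0}$ be a $(t,d+1)$-sequence and let $R\in\mathbb N$. QMC-SA is the recursion (1) with these $v^n$ and with

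$$
u_i^n=2^{-R}\big(\lfloor2^Ru^n_{\infty,i}\rfloor+z_i^n\big),
$$

where the $z_i^n$ are IID uniform on $[0,1)$. This is Algorithm 1 of Gerber and Bornn (2017) for the Gaussian random walk. We always run it with constant parameters $\sigma_n=\sigma$ and $T_n=T$.

The $\xi_i^n$ are independent. Each is a standard normal variable conditioned on an interval of probability $2^{-R}$. Hence $\mathbb E\exp\{(\xi_i^n)^2/4\}\le2^{R+1}$ and, for $R\ge1$,

$$
\mathbb E|\xi_i^n|^j\le C_jR^{j/2}.\tag{2}
$$

The fraction of the proposal variance that remains random is

$$
\theta_R=\mathbb E\operatorname{Var}\big(\zeta_1\mid\lfloor2^R\Phi(\zeta_1)\rfloor\big).
$$

We have $\theta_0=1$, $\theta_1=1-2/\pi$ and

$$
\theta_R\le(2R+2)2^{-R}.\tag{3}
$$

Indeed, the two unbounded intervals each have conditional variance at most 1. The other intervals have total length at most $2\sqrt{2R}$, so their conditional variances sum to at most $2R$.

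In high dimension $t$ is too large for the $(t,d+1)$-property to be informative about polynomially many points. Our complexity bound uses only the following two properties.

- **(A₁)** $v^n\le1/2$ for every even $n$.
- **(A₂)** There is a $\Gamma\ge1$ such that, for every run of length $L$ and every axis-parallel box $Q\subseteq[0,1)^{d+1}$ that restricts at most five coordinates, the number of indices in the run with $(u^n_\infty,v^n)\in Q$ differs from $L\operatorname{vol}(Q)$ by at most $\Gamma(1+\log L)^5$.

Take the Sobol' sequence in its natural order, with $v^n$ its first (van der Corput) coordinate. Then (A₁) is immediate, and (A₂) holds with $\Gamma=O(d^{10})$.

To see this, note that a run of length $L$ is a union of $O(1+\log L)$ aligned dyadic blocks. The discrepancy bound for nets (Niederreiter, 1992, Theorem 4.10) therefore gives, for any $(t,s)$-sequence, a counting error of at most

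$$
C_s2^t(1+\log L)^s.\tag{4}
$$

Any $s$ coordinates of the Sobol' sequence form a $(t,s)$-sequence with $t=\sum_j(e_j-1)$, where the $e_j$ are the degrees of the corresponding polynomials. When the polynomials are listed by increasing degree, $2^{e_j}=O(j^2)$ (Dick and Pillichshammer, 2010, Section 8.1). Taking $s\le5$ proves the claim.

**Lemma 1.** *Assume (A₂) and $R\ge1$. Let $\pi$ be a monomial of degree at most four on $\mathbb R^d$, and let $q:[0,1]\to[0,1]$ be monotone. On any run of length $L$, both*

$$
\Big|\sum_n\mathbb E[\pi(\xi^n)]\,q(v^n)-L\,\mathbb E[\pi(\zeta)]\int_0^1q\Big|
\quad\text{and}\quad
\Big|\sum_n\operatorname{Var}(\xi_i^n)-L\theta_R\Big|
$$

*are at most $C\Gamma R^2(1+\log L)^5$, where $C$ is absolute.*

*Proof.* Let $m_j(u)$ be the conditional mean of $\zeta_1^j$ given that $\Phi(\zeta_1)$ has the same first $R$ digits as $u$. By (2), $m_j$ is bounded by $C_jR^{j/2}$. It is monotone on each half of $[0,1)$, so its variation obeys a bound of the same form. The first summand is a product of $q(v^n)$ and at most four factors $m_j(u^n_{\infty,i})$, with distinct $i$ and with orders $j$ summing to at most four. The second summand is $(m_2-m_1^2)(u^n_{\infty,i})$. The Koksma–Hlawka inequality gives both bounds. ∎

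## 3 Derandomization as cooling

We first describe the effect of the input on a smooth objective. In the next theorem $d$ is fixed and the $(t,d+1)$-sequence is arbitrary.

**Theorem 1.** *Let $\varphi$ have a bounded Lipschitz gradient, and fix $x^0$, $T>0$ and $R\in\mathbb N$. As $\sigma\to0$, the QMC-SA path $X^\sigma(s)=x^{\lfloor s/\sigma^2\rfloor}$ converges weakly, on bounded time intervals, to the solution of*

$$
\mathrm dX=\frac1{2T}\nabla\varphi(X)\,\mathrm ds+\sqrt{\theta_R}\,\mathrm dW,\qquad X(0)=x^0,
$$

*where $W$ is a standard Brownian motion.*

*Proof.* See Appendix A. ∎

With IID input, the limit is the same equation with $\theta_R$ replaced by 1 (Gelfand and Mitter, 1991). Derandomization thus preserves the drift and reduces the noise. The limit is reversible with respect to $\exp\{\varphi(x)/(\theta_RT)\}\,\mathrm dx$, so the effective temperature is $\theta_RT$.

In this regime, the effect of derandomization can be reproduced by running SA at a lower temperature. On rugged objectives it cannot. The nominal temperature $T$ decides whether QMC-SA can leave a narrow peak, while a much lower temperature governs its motion at large scales. SA has one temperature for both tasks.

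## 4 Complexity results

We consider objectives $\varphi=f+\eta$ that satisfy the following assumptions, where $V=f^*-f$.

- **(B₁)** $f^*<\infty$, the gradient of $f$ is 2-Lipschitz, and $\|\nabla f\|^2\ge4V/\kappa$ for some $\kappa\ge1$.
- **(B₂)** $\eta$ is measurable and $|\eta|\le1$. There are an $\ell>0$ and a law $\nu$ such that $\eta(U)\sim\nu$ whenever $U$ is uniform on a cell of the grid $\ell\mathbb Z^d$.

We write $\|\eta\|_1=\int|r|\,\nu(\mathrm dr)$. Assumption (B₁) is the Polyak–Łojasiewicz condition, which holds after scaling for strongly concave functions with condition number $\kappa$. The Lipschitz bound implies $\|\nabla f\|^2\le4V$. Assumption (B₂) allows any function bounded by 1 with period $\ell$ in each coordinate, and its values may be rearranged arbitrarily within each cell.

### 4.1 A polynomial upper bound for QMC-SA

Throughout this subsection we assume (A₁), (A₂), (B₁) and (B₂). Fix $\epsilon\in(0,1/2]$ and $R\ge1$, and let $\sigma$ be an integer power of $1/4$. For a sufficiently large absolute constant $C_0$, we require

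$$
T=5,\qquad\sigma\le(d\,\Gamma R\kappa/\epsilon)^{-C_0},\qquad\ell\le2^{-R}\sigma^4.\tag{5}
$$

The notation $\tilde O(\cdot)$ hides an absolute power of $(d\,\Gamma R\kappa/\epsilon)\log(1/\sigma)$. By the choice of $C_0$, each such factor that occurs below is at most $\sigma^{-1/100}$.

We first make the ripple independent of the increments. In the *resampled algorithm*, $y^n$ is drawn uniformly from the grid cell that contains $x^{n-1}+\sigma\xi^n$, and everything else is as in (1).

**Lemma 2.** *In the resampled algorithm, the variables $\eta_n=\eta(y^n)$ are IID with law $\nu$ and independent of $(\xi^n)_{n\ge1}$. The law of $(x^0,\dots,x^N)$ is within total variation distance $Nd2^R\ell/\sigma$ of its law under QMC-SA.*

*Proof.* Given the past and $\xi^n$, the variable $\eta_n$ has law $\nu$. Since $\xi^n$ is independent of the past, the first claim follows.

Under QMC-SA, the conditional density of $y^n$ is a product of $d$ unimodal densities, each bounded by $2^R/\sigma$. Resampling averages each factor over intervals of length $\ell$. This changes the factor in $L^1$ by at most $\ell$ times its variation, and hence by at most $2^R\ell/\sigma$ in total variation. It remains to sum over coordinates and iterations. ∎

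Next, let $\Delta_n=f(y^n)-f(x^{n-1})$ and $\delta=\sigma^{7/8}$. The *clipped algorithm* is the resampled algorithm in which, for $n\ge2$, the acceptance test uses the projection $\bar\Delta_n$ of $\Delta_n$ onto $[-\delta,\delta]$ in place of $\Delta_n$. The two algorithms agree until the first time that $|\Delta_n|>\delta$. Put

$$
L=\sigma^{-3/2},\qquad\beta=\frac{\sigma^{1/2}}{2000\kappa},\qquad F=12000\,\kappa d\,(\|\eta\|_1+\theta_R)+\epsilon .
$$

**Lemma 3.** *Consider the clipped algorithm. Condition on its history up to an odd time $n_0$, and suppose that $V(x^{n_0})\le4/\epsilon^2$. Then*

$$
\mathbb EV(x^{n_0+L})\le(1-\beta)V(x^{n_0})+\beta F.
$$

*Moreover, with probability at least $1-\sigma^4$, we have $|\Delta_n|\le\delta$ for all $n_0<n\le n_0+L$.*

*Proof.* See Appendix B. ∎

**Theorem 2.** *Assume (A₁), (A₂), (B₁), (B₂) and (5). If $V(x^0)\le1$ and $N=1+\sigma^{-2}\lceil2000\kappa\log(1/\epsilon)\rceil$, then QMC-SA satisfies*

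$$
\mathbb E\big[V(x^N)\wedge1\big]\le12000\,\kappa d\,(\|\eta\|_1+\theta_R)+5\epsilon .
$$

*Proof.* We may assume $F\le1$. For the clipped algorithm, set $V_j=V(x^{1+jL})$, and let $j_*=(N-1)/L$. This is an integer, and

$$
\log(1/\epsilon)\le\beta j_*\le1+\log(1/\epsilon).
$$

By (2) and (5), $\mathbb EV_0\le2$. Let $j_0$ be the first $j$ with $V_j>4/\epsilon^2$. Lemma 3 gives $\mathbb EV_{j_*\wedge j_0}\le2+\beta j_*\le4/\epsilon$, so $\Pr(j_0\le j_*)\le\epsilon$. It also gives

$$
\mathbb E[V_{j+1};\,j_0>j+1]\le(1-\beta)\,\mathbb E[V_j;\,j_0>j]+\beta F,
$$

whence $\mathbb E[V_{j_*};\,j_0>j_*]\le2\epsilon+F$.

The probability that $j_0>j_*$ and that clipping occurs by time $N$ is at most $j_*\sigma^4$. Together with the error in Lemma 2, this amounts to $\tilde O(\sigma)\le\epsilon$. The expectation for QMC-SA is therefore at most $F+4\epsilon$. ∎

By (3), $R=O(\log(\kappa d/\epsilon))$ deterministic digits make the contribution of $\theta_R$ smaller than $\epsilon$. For the Sobol' sequence, $N$ and the required bound on $1/\ell$ can then be taken polynomial in $d$, $\kappa$ and $1/\epsilon$. The tuning depends only on these three numbers.

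### 4.2 An exponential lower bound for Monte Carlo SA

Fix $\epsilon\in(0,1/4]$. In this subsection and in Appendix C, the positive constants $c$ and $C$ depend only on $\epsilon$. Choose an integer $k\ge8$ so large that $\rho=\epsilon/(8k)$ satisfies

$$
\frac1{(k-1)(k-2)}+\frac{4^{2-k}}\rho\le\frac18.\tag{6}
$$

Let $C\le m\le cd$ and $0<\ell\le e^{-3d}$, and put $D=8k/d$ and $\omega_0=e^{-2m}$. We choose the constants so that $d\ge4$ and $e^{-d/2}\le\omega_0\le\rho/4$. Define

$$
\omega(x)=\operatorname{dist}(2x_1/\ell,\,2\mathbb Z),\qquad p(x)=\big(\omega(x)\vee\omega_0\big)\wedge\rho,
$$

and take

$$
\varphi(x)=-\|x\|^2+\eta(x),\qquad\eta(x)=D\log\frac\rho{p(x)}.\tag{7}
$$

The ripple $\eta$ is continuous and periodic, and $\omega$ is uniformly distributed on $[0,1]$ over each grid cell. Hence, for $c$ small enough,

$$
0\le\eta\le\frac{16km}d\le\epsilon,\qquad\|\eta\|_1\le D\rho=\frac\epsilon d.\tag{8}
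$$

In particular, (B₁) holds with $\kappa=1$, and so does (B₂).

The lower bound rests on a one-step estimate that is uniform in the step size. Let

$$
w(x)=\omega(x)\wedge(\rho/4),\qquad\alpha=\rho/256,\qquad\lambda=\alpha/D.
$$

Thus $\lambda$ is proportional to $d$, and $\lambda\le d/8$. For a proposal $y=x+\sigma\zeta$ at temperature $T$, write

$$
Z=\|x\|^2-\|y\|^2,\qquad A=1\wedge e^{\{\varphi(y)-\varphi(x)\}/T}.
$$

**Lemma 4.** *Let $\|x\|\le1$ and $\sigma>0$.*

1. *The function $r\mapsto\mathbb Ee^{rZ}$ is non-increasing on $[0,d/4]$.*
2. *If $T\ge8/d$, then $\mathbb E[A(e^{\lambda Z}-1)]\le C\omega_0$.*
3. *If $T<8/d$, then*
$$
\mathbb E\big[A(e^{\lambda Z}-1)\big]\le Cd\,\{w(x)+\omega_0\},\qquad
\mathbb E\big[A\{e^{\lambda Z}w(y)-w(x)\}\big]\le C\omega_0.
$$

*Proof.* See Appendix C. ∎

Part 2 says that a hot chain does not approach the origin. Part 3 says that a cold chain approaches it only by decreasing $w$, that is, by climbing onto ever narrower ridges.

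**Theorem 3.** *For the objective (7), every Monte Carlo SA algorithm with $\|x^0\|\ge1$ satisfies*

$$
\Pr\Big(\|x^n\|^2\le\tfrac12\ \text{ for some }n\le\frac{e^m}{Cd}\Big)\le Ce^{-cd}.
$$

*Proof.* Call iteration $n$ *hot* if $T_n\ge8/d$, and *cold* otherwise. Define

$$
W_{\rm hot}(x)=e^{-\lambda\|x\|^2},\qquad W_{\rm cold}(x)=e^{-\lambda\|x\|^2}\{w(x)+e^{-m}\}.
$$

Suppose that $\|x^{n-1}\|\le1$, and let $W$ be the function corresponding to the type of iteration $n$. Since $\omega_0=e^{-2m}$, Lemma 4 gives

$$
\mathbb E[W(x^n)\mid\mathcal F_{n-1}]\le(1+C'de^{-m})\,W(x^{n-1})\tag{9}
$$

for a constant $C'\ge1$ depending only on $\epsilon$. Let $N=\lfloor e^m/(C'd)\rfloor$.

Fix $i<N$ and one of the two types. Stop the chain at the first $n\ge i$ such that $\|x^n\|>1$ or iteration $n+1$ is of the other type. This is a stopping time because the temperatures are predictable. By (9), $(1+C'de^{-m})^{-(n-i)}W(x^n)$ is a supermartingale up to that time. A decrease of $\|x\|^2$ by $1/5$ multiplies $W$ by at least $e^{\lambda/5-m}/2$. By the maximal inequality, the stopped chain achieves such a decrease between times $i$ and $N$ with probability at most $6e^{m-\lambda/5}$.

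Next, suppose that $\|x\|\ge1$. By scaling to $\|x\|=1$, Markov's inequality and part 1 of Lemma 4 with $r=d/4$,

$$
\Pr(\|y\|^2\le0.9)\le\Pr(\|y\|^2\le0.9\|x\|^2)\le e^{-d/40}.
$$

Now assume that the chain reaches $\{\|x\|^2\le1/2\}$ by time $N$ without any such jump. After its last preceding visit to $\{\|x\|\ge1\}$, it stays in the unit ball while $\|x\|^2$ falls from above $0.9$ to at most $0.5$. This part of the path consists of a hot segment followed by a cold segment, either of which may be empty. On one of them, $\|x\|^2$ decreases by at least $1/5$. A union bound therefore bounds the probability in the theorem by

$$
N\big(e^{-d/40}+12e^{m-\lambda/5}\big).
$$

This is at most $Ce^{-cd}$ when $m\le cd$ and $c$ is small enough. ∎

With $m=\log^2d$, we see that ripples of height $O(d^{-1}\log^2d)$ already force a superpolynomial running time. With $m$ proportional to $d$, we obtain the separation.

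### 4.3 The exponential separation

**Theorem 4.** *There is an absolute constant $C_1$ with the following property. For every $\epsilon\in(0,1/4]$ there is a $c>0$ such that, for all sufficiently large $d$, some continuous $\varphi:\mathbb R^d\to\mathbb R$ with $0\le\varphi(x)+\|x\|^2\le\epsilon$ satisfies both statements below, for every $x^0$ with $\|x^0\|=1$.*

1. *Let $2\log_2d\le R\le d$. QMC-SA based on the Sobol' sequence, with $T=5$ and a suitable constant step size, satisfies*
$$
\Pr\big(\varphi(x^N)\ge\varphi^*-\epsilon\big)\ge1-\epsilon
$$
*at a deterministic time $N\le d^{C_1}$.*
2. *Every Monte Carlo SA algorithm satisfies*
$$
\Pr\Big(\max_{n\le e^{cd}}\varphi(x^n)>\varphi^*-\tfrac14\Big)\le e^{-cd}.
$$

*Proof.* Let $\epsilon'=\epsilon^2/50000$. Take the function (7) with $\epsilon'$ in place of $\epsilon$, with $\ell=e^{-3d}$ and with the largest admissible $m$. Then $0\le\varphi^*\le\epsilon'$. If $\|x\|^2>1/2$, then $\varphi(x)\le\varphi^*-1/4$. Part 2 thus follows from Theorem 3, after decreasing $c$.

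For part 1, apply Theorem 2 with accuracy $\epsilon'$ and the largest admissible $\sigma$. Since $\Gamma=O(d^{10})$ and $R\le d$, both $1/\sigma$ and $N$ are bounded by an absolute power of $d$ when $d$ is large. For such $d$ we also have $\ell\le2^{-R}\sigma^4$ and, by (3), $d\theta_R\le\epsilon'$. Using (8), we obtain

$$
\mathbb E\big[\|x^N\|^2\wedge1\big]\le24005\,\epsilon'\le\epsilon^2/2.
$$

With probability at least $1-\epsilon$, therefore, $\varphi(x^N)\ge-\epsilon/2\ge\varphi^*-\epsilon$. ∎

A rejected proposal is worse than the current point, so part 2 also bounds the best value that SA ever evaluates. By a union bound, polynomially many restarts from the unit sphere do not help.

## 5 Scope of the results

Theorem 4 also holds when the proposals come from a Sobol' sequence with the nested uniform scrambling of Owen (1995). Scrambling preserves the $t$-values of all projections. Each coordinate is a $(0,1)$-sequence, so its first $2^R$ values have distinct leading $R$ digits, and their remaining scrambled digits are IID uniform. Conditionally on the leading $d$ digits, the first $N<2^d$ iterations are therefore those of QMC-SA with $R=d$.

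The separation concerns the input of the recursion (1). It is not an oracle lower bound, since a method that explicitly averages nearby function values can remove the ripple. The proof of Theorem 3 tolerates any bounded number of crossings of the temperature $8/d$, but it does not cover unrestricted reheating or anisotropic proposals.

The hard instance has an exponentially small period, which is how we handle arbitrarily small adaptive steps. Theorem 2 needs only a polynomially small one. Finally, the exponent $C_1$ produced by our proof is large, so the results do not predict the dimension at which the advantage appears in practice.

## 6 Conclusion

Changing only the input sequence of simulated annealing can reduce its running time from exponential to polynomial in the dimension. No choice of cooling schedule and step sizes recovers this gain. It comes from the cancellation between successive QMC increments, the same property that makes these sequences unsuitable for simulating a diffusion.

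Two questions remain open. One is whether the separation holds for objectives with polynomially bounded derivatives. The other is whether a comparable effect exists for the product Cauchy kernels in the experiments of Gerber and Bornn (2017), whose increments lack the moments used here.

## A Proof of Theorem 1

Fix a time horizon. In this proof, constants may depend on it and on $d,t,R,T$ and $\varphi$. Let $J_n$ be the indicator that $y^n$ is rejected, so that

$$
x^n=x^0+\sigma\sum_{i\le n}\xi^i-\sigma\sum_{i\le n}\xi^iJ_i.
$$

The $\xi^i$ are independent and have finitely many different laws, all with Gaussian tails. By (4), their first $n$ means sum to $O(\log^{d+1}n)$, and their first $n$ covariance matrices sum to $n\theta_RI+O(\log^{d+1}n)$. By the invariance principle, $W^\sigma(s)=\sigma\sum_{i\le s/\sigma^2}\xi^i$ converges weakly to $\sqrt{\theta_R}\,W$.

Divide time into runs of length $L=\lceil\sigma^{-3/2}\rceil$. Let $Q_n$ be the dyadic cube of side $2^{-R}$ that contains $u_\infty^n$. Then $\xi^n$ has density $2^{dR}\mathbf 1\{\Phi(z)\in Q_n\}\gamma(z)$. By (4), on every run and uniformly in $z\in\mathbb R^d$ and $r\in\mathbb R$,

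$$
\begin{aligned}
2^{dR}\sum_n\mathbf 1\{\Phi(z)\in Q_n,\ \tau_n<\sigma r\}
&=L(1-e^{-\sigma r_+/T})+O(\log^{d+1}L)\\
&=L\sigma\{r_+/T+O(\sigma r^2)+o(1)\}.
\end{aligned}\tag{10}
$$

Rejection requires $\tau_n<C\sigma\|\xi^n\|$. Taking $r=C\|z\|$ in (10) and integrating, we find that on every run

$$
\sum_n\mathbb E\big[(1+\|\xi^n\|^2)J_n\mid\mathcal F_{n-1}\big]=O(L\sigma),
$$

where $(\mathcal F_n)$ is the natural filtration.

Let $b_n=\mathbb E[\xi^nJ_n\mid\mathcal F_{n-1}]$. The martingale $\sigma\sum(\xi^nJ_n-b_n)$ has variance $O(\sigma)$ at the horizon, so it vanishes uniformly in probability. Also, $\sigma\sum\|b_n\|=O(L\sigma^2)$ on each run. It follows that $X^\sigma$ is tight with continuous limit points. In particular, the largest oscillation $\delta_\sigma$ of the chain during a run tends to zero in probability.

Consider a run started from $x$, and put $g=\nabla\varphi(x)$. Throughout the run,

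$$
\varphi(x^{n-1})-\varphi(x^{n-1}+\sigma z)=\sigma\big\{-\langle g,z\rangle+O(\delta_\sigma\|z\|+\sigma\|z\|^2)\big\}.
$$

For each $z$, bound the rejection indicators above and below by indicators of the form in (10). Multiply by $z\gamma(z)$ and integrate. On $\{\delta_\sigma\le1\}$, this gives

$$
-\sigma\sum_nb_n=L\sigma^2\Big\{-\frac1T\int z\,\langle g,z\rangle_-\,\gamma(z)\,\mathrm dz+O(\delta_\sigma)+o(1)\Big\}.
$$

The integral equals $-g/2$. Summing over runs, we obtain

$$
X^\sigma(s)=x^0+\frac1{2T}\int_0^s\nabla\varphi(X^\sigma(r))\,\mathrm dr+W^\sigma(s)+o_P(1),
$$

uniformly up to the horizon. By Gronwall's inequality, the solution of this equation depends continuously on the forcing term in the uniform norm. The theorem follows. ∎

## B Proof of Lemma 3

All probabilities are conditional on the history up to $n_0$. Indices range over $n_0+1,\dots,n_0+L$. Put

$$
h=L\sigma^2=\sigma^{1/2},\qquad g=\nabla f(x^{n_0}),
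$$

so that $\|g\|\le4/\epsilon$. We have $y^n=x^{n-1}+\sigma\xi^n+e^n$, with $\|e^n\|\le\sqrt d\,\ell$.

**Step 1: the rejection indicators.** If $n$ is even, then $\tau_n\ge5\log2>3$ by (A₁), and $y^n$ is accepted. Thus $x^{n-1}=y^{n-1}$ whenever $n$ is odd. For $|r|\le1$, let

$$
I_n(r)=\mathbf 1\{\eta_{n-1}-\eta_n+r>\tau_n\}.
$$

The rejection indicator is then $J_n=I_n(-\bar\Delta_n)$ for both parities, and $I_n\equiv0$ for even $n$. The functions $I_n$ with $n$ odd involve disjoint pairs of variables $\eta_i$, all with $i>n_0$. By Lemma 2, the $I_n$ and the $\xi^n$ are mutually independent, and independent of the history.

Let $E$ be the difference of two independent variables with law $\nu$. Then $\mathbb EI_n(r)=q_r(v^n)$, where $q_r(v)=\Pr\{E+r>5\log(1/v)\}$ is non-decreasing in $v$ and in $r$. Its integral over $v$ is

$$
\bar q(r)=\mathbb E\big[1-e^{-(E+r)_+/5}\big].
$$

The function $\bar q$ is 1-Lipschitz. Since $E$ is symmetric and $|E|\le2$,

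$$
\bar q(0)\le\|\eta\|_1,\qquad\bar q(r)-\bar q(0)\ge\frac12\,e^{-3/5}\,\frac r5\ge\frac r{20}\quad(0\le r\le1).\tag{11}
$$

Write $K_n(r)=I_n(r)-I_n(-r)$. By Lemma 1,

$$
\sum_n\mathbb EK_n(r)=\tilde O(Lr)\qquad(1/L\le r\le1).\tag{12}
$$

**Step 2: the size of the displacement.** We decompose $x^n-x^{n_0}=M_n+H_n+\tilde O(L\ell)$, where

$$
M_n=\sigma\sum_{i\le n}\xi^i\{1-I_i(0)\},\qquad H_n=-\sigma\sum_{i\le n}\xi^i\{J_i-I_i(0)\}.
$$

The terms of $M_n$ are independent. Lemma 1 gives $\|\mathbb EM_n\|=\tilde O(\sigma)$ and, with (11),

$$
\begin{aligned}
\mathbb E\|M_n\|^2&\le\|\mathbb EM_n\|^2+2\sigma^2\sum_i\big\{\operatorname{tr}\operatorname{Var}(\xi^i)+q_0(v^i)\,\mathbb E\|\xi^i\|^2\big\}\\
&\le2hd\,(\theta_R+\|\eta\|_1)+\tilde O(\sigma^2).
\end{aligned}\tag{13}
$$

Also, $\max_n\|H_n\|\le\sigma\sum_i\|\xi^i\|K_i(\delta)$, which is again a sum of independent terms. Apply Rosenthal's (1970) moment inequalities, for centred and for non-negative summands respectively. Together with (2) and (12), they give

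$$
\big(\mathbb E\|M_n\|^{200}\big)^{1/200}=\tilde O(\sigma\sqrt L)=\tilde O(\sigma^{1/4}),\qquad
\big(\mathbb E\max_n\|H_n\|^{200}\big)^{1/200}=\tilde O(\sigma L\delta)=\tilde O(\sigma^{3/8}).\tag{14}
$$

By (2), (14), Markov's inequality and a union bound, the event

$$
G=\Big\{\max_n\|\xi^n\|\le\sigma^{-1/32},\quad\max_n\|x^n-x^{n_0}\|\le\sigma^{1/8}\Big\}
$$

has probability at least $1-\sigma^4$.

Put $Z_n=-\sigma\langle g,\xi^n\rangle$ and $\delta'=\sigma^{17/16}$. On $G$ we have $\|y^n-x^{n-1}\|\le2\sigma^{31/32}$, so (B₁) yields

$$
|\Delta_n+Z_n|\le4\sigma^{35/32}+4\sigma^{31/16}+\|g\|\sqrt d\,\ell\le\delta'.\tag{15}
$$

In particular, $|\Delta_n|\le\|g\|\sigma^{31/32}+\delta'\le\delta$ on $G$. This proves the second assertion of the lemma.

**Step 3: the drift.** Write $H=H_{n_0+L}$, so that $\langle g,H\rangle=\sum_nZ_n\{J_n-I_n(0)\}$. We claim that

$$
\mathbb E\langle g,H\rangle\ge\frac{h\|g\|^2}{8000}-\tilde O(\sigma^{9/16}).\tag{16}
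$$

We may assume $g\ne0$. Let $r_0=\sigma\|g\|/2$ and $r_1=(r_0-\delta')_+$. On $G$,

$$
Z_n\{J_n-I_n(0)\}\ge r_0\mathbf 1\{Z_n\ge r_0\}\{I_n(r_1)-I_n(0)\}-\delta'K_n(2\delta').\tag{17}
$$

To check this, suppose first that $|Z_n|\ge\delta'$. By (15) and the monotonicity of $I_n$, the left side is non-negative. If also $Z_n\ge r_0$, then $-\Delta_n\ge r_1$, and (17) follows. Suppose instead that $|Z_n|<\delta'$. Then the first term on the right vanishes, because $Z_n\ge r_0$ forces $r_1=0$. Since $|\Delta_n|\le2\delta'$, (17) holds in this case too.

Sum (17) over $n$ and take expectations. By the Cauchy–Schwarz inequality, $G^c$ contributes $\tilde O(L\sigma\cdot\sigma^2)$ to either side. By (12), the last term contributes $\tilde O(L\delta'^2)=\tilde O(\sigma^{5/8})$. Therefore

$$
\mathbb E\langle g,H\rangle\ge r_0\sum_n\Pr(Z_n\ge r_0)\,(q_{r_1}-q_0)(v^n)-\tilde O(\sigma^{5/8}).\tag{18}
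$$

The event $\{Z_n\ge r_0\}$ involves all $d$ coordinates. To use (A₂), we bound its indicator from below by a quartic. The polynomial

$$
P(z)=\tfrac1{200}\,(z-\tfrac12)(5-z)(z+1)^2
$$

satisfies $P(z)\le\mathbf 1\{z\ge1/2\}$ and $\mathbb EP(\zeta_1)=1/100$. The expansion of $P(-\langle g,\xi^n\rangle/\|g\|)$ into monomials has coefficients of total absolute value $O(d^2)$. Since $q_{r_1}-q_0\ge0$, Lemma 1 and (11) show that the sum in (18) is at least $Lr_1/2000-\tilde O(1)$. Finally,

$$
Lr_0r_1\ge Lr_0^2-Lr_0\delta'=h\|g\|^2/4-\tilde O(\sigma^{9/16}),
$$

which proves (16).

**Step 4: conclusion.** By (B₁), $V(x^{n_0}+z)\le V(x^{n_0})-\langle g,z\rangle+\|z\|^2$. Take $z=x^{n_0+L}-x^{n_0}$, and use $\|\mathbb EM_{n_0+L}\|=\tilde O(\sigma)$ together with (13), (14) and (16). This gives

$$
\mathbb EV(x^{n_0+L})\le V(x^{n_0})-\frac{h\|g\|^2}{8000}+6hd\,(\theta_R+\|\eta\|_1)+\tilde O(\sigma^{9/16}).
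$$

The last term is at most $\beta\epsilon$ by (5), and $\|g\|^2\ge4V(x^{n_0})/\kappa$. The lemma follows. ∎

## C Proof of Lemma 4

**Part 1.** A Gaussian integral gives

$$
\mathbb Ee^{rZ}=(1+2r\sigma^2)^{-d/2}\exp\Big(\frac{2r^2\sigma^2\|x\|^2}{1+2r\sigma^2}\Big).
$$

Its logarithmic derivative in $r$ is at most $\sigma^2(4r\|x\|^2-d)/(1+2r\sigma^2)$, which proves part 1.

From now on, write $\omega,p,w$ for values at $x$, and $\omega',p',w'$ for values at $y$. Put $S=e^{Z/D}$. Then

$$
e^{\lambda Z}=S^\alpha,\qquad A=1\wedge(Sp/p')^{D/T}.
$$

Since $2k/D=d/4$, part 1 says that

$$
j\mapsto\mathbb ES^j\ \text{ is non-increasing on }[0,2k]\text{, and hence at most }1.\tag{19}
$$

**Small and large steps.** Call the step *small* if $\sigma\le e^{-d}$. In this case $\mathbb E|Z|\le3e^{-d}$. Since $Z\le1$, we have $|e^{rZ}-1|\le re^r|Z|$ for $r\ge0$. As $k/D=d/8$, it follows that

$$
\mathbb E|S^j-1|\le e^{-d/2}\le\omega_0\qquad(0\le j\le k).\tag{20}
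$$

Call the step *large* if $\sigma>e^{-d}$. We show that $\omega'$ may then be treated as uniform on $[0,1]$ and independent of $Z$.

Let $\tilde y=y+\ell Ue_1$, where $e_1$ is the first coordinate vector and $U$ is an independent uniform variable on $[0,1]$. The laws of $y$ and $\tilde y$ are within total variation distance $\ell/\sigma$. Moreover, $\omega(\tilde y)$ is uniform and independent of $y$.

By rotation invariance and $d\ge4$, the variable $\sum_{i\ge2}y_i^2$ has an independent summand distributed as $\sigma^2\chi_2^2$, which is exponential with mean $2\sigma^2$. Shifting it by $r$ changes its law by at most $|r|/(2\sigma^2)$ in total variation. Conditioning on $(y_1,U)$, we see that the laws of $(\|\tilde y\|^2,\omega(\tilde y))$ and $(\|y\|^2,\omega(\tilde y))$ differ by at most

$$
\frac{\mathbb E|\tilde y_1^2-y_1^2|}{2\sigma^2}\le\frac{\ell(3+2\sigma)}{2\sigma^2}.
$$

Since $\ell\le e^{-3d}$, the two errors total at most $4e^{-d}$. Each integrand in parts 2 and 3 is a function of $(Z,\omega')$ bounded by $2e^{d/8}$. Replacing the joint law by the product law therefore changes its expectation by at most $C\omega_0$. We make this replacement whenever the step is large.

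**Part 2.** For small steps, use (20). For large steps, condition on $\omega'$ and write $A=a(Z)$. We have $a(z)\le a(0)e^{z/T}$ for $z\ge0$, and the reverse inequality for $z\le0$. Hence

$$
a(Z)(e^{\lambda Z}-1)\le a(0)\big(e^{(\lambda+1/T)Z}-e^{Z/T}\big).
$$

Since $\lambda+1/T\le d/4$, the right side has non-positive expectation by part 1.

**Part 3, first inequality.** Now $D/T>k$, so

$$
\mathbf 1\{p'\le Sp\}\le A\le1\wedge(Sp/p')^j\qquad(0\le j\le k).\tag{21}
$$

Note also that $w\le p\le4w+\omega_0$. For small steps, the inequality again follows from (20). For large steps, (19) and (21) give

$$
\mathbb E[AS^\alpha]\le p\;\mathbb E[S^{1+\alpha}]\;\mathbb E[1/p']\le p\,(2m+1/\rho)\le Cd\,(w+\omega_0).
$$

**Part 3, second inequality.** If $\omega\le\omega_0$, then (21) gives $Aw'\le Sp=S\omega_0$, and the result follows from (19).

Assume then that $\omega>\omega_0$, so that $p=\omega\wedge\rho\le4w$. We will use the bound

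$$
\int_0^1(w'-w)_+\,(p/p')^k\,\mathrm d\omega'\le\frac{w^2}8.\tag{22}
$$

The integral vanishes if $\omega\ge\rho/4$. Otherwise $p=w=\omega$, and by (6) the integral is at most

$$
\int_w^\infty(r-w)(w/r)^k\,\mathrm dr+\rho\,(w/\rho)^k\le w^2\Big\{\frac1{(k-1)(k-2)}+\frac{4^{2-k}}\rho\Big\}\le\frac{w^2}8.
$$

*Large steps.* We have

$$
A(S^\alpha w'-w)\le A(w'-w)_+-A(w-w')_++A(S^\alpha-1)_+w'.
$$

Fix $S$ and integrate the three terms over $\omega'$.

By (21) and (22), the first integral is at most $S^kw^2/8$.

If $wS\ge\omega_0$, then $A=1$ whenever $\omega'\le w(S\wedge1)$. If $wS<\omega_0$, then $w^2(S\wedge1)/2\le\omega_0$. In both cases,

$$
\int_0^1A(w-w')_+\,\mathrm d\omega'\ge\frac{w^2}2(S\wedge1)-\omega_0\ge\frac{w^2}2\Big(S-\frac{S^2}4\Big)-\omega_0.
$$

The third term vanishes unless $S\ge1$. In that case $S^\alpha-1\le\alpha S$, and (21) with $j=3$ gives

$$
\int_0^1Aw'\,\mathrm d\omega'\le S^3\Big\{\int_0^pr\,\mathrm dr+\int_p^\rho\frac{p^3}{r^2}\,\mathrm dr+\frac{p^3}{\rho^2}\Big\}\le\frac{2S^3p^2}\rho\le\frac{32S^3w^2}\rho.
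$$

Since $\alpha=\rho/256$, the third integral is at most $S^4w^2/8$.

Adding the three bounds and using (19), we obtain

$$
\mathbb E[A(S^\alpha w'-w)]\le\omega_0+\frac{w^2}8\,\mathbb E\big[S^k+S^4+S^2-4S\big]\le\omega_0.
$$

*Small steps.* Let

$$
\psi(\omega')=(w'-w)_+(p/p')^k-(w-w')_+.
$$

If $w'>w$, then $p'\ge p$, and (21) gives $A(w'-w)\le\psi(\omega')+|S^k-1|$. If $w'<w$, then $A(w'-w)=\psi(\omega')$ unless $p'>Sp$. In that exceptional case,

$$
w-w'\le p-p'+\omega_0\le|S-1|+\omega_0.
$$

By (20), therefore,

$$
\mathbb E[A(S^\alpha w'-w)]\le\mathbb E\psi(\omega')+4\omega_0.
$$

It remains to prove that $\mathbb E\psi(\omega')\le0$. This is clear if $\omega\ge\rho/4$, so assume $w=\omega<\rho/4$.

By symmetry and periodicity, $\omega'$ has the law of $\operatorname{dist}(Y,2\mathbb Z)$, where $Y$ is Gaussian with mean $\omega$. The law of $Y$ is a mixture of uniform laws on intervals $[\omega-r,\omega+r]$. It is thus enough to show that $\Psi(z)=\psi(\operatorname{dist}(z,2\mathbb Z))$ has non-positive integral over each such interval.

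If $r\le\omega$, this follows from $\Psi(z)\le z-\omega$ on $[0,2\omega]$.

Let $r>\omega$. On every unit interval $[j,j+1]$ with $j\in\mathbb Z$, the negative part of $\Psi$ has integral $\omega^2/2$. By (22), its positive part has integral at most $\omega^2/8$. The interval $[\omega-r,\omega+r]$ contains $[0,\omega]$, so its intersection with $[0,1]$ contributes at most $-3\omega^2/8$. Every other unit interval that it covers entirely contributes a negative amount. At most two further unit intervals are covered partially, and together they contribute at most $\omega^2/4$. The total is negative, which completes the proof. ∎
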